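\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[square]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Env}{Env}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
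\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w_\star}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wo}{w^{\circ}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tgen}{T_{\mathrm{gen}}}

\title{The Oracle Complexity of Full-Batch Learning\\ with H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full-batch method sees its training sample only through values and gradients of the empirical risk. In high-dimensional stochastic convex optimization, such a method needs $\Theta(\eps^{-4})$ iterations to reach excess population risk $\eps$ on Lipschitz losses, whereas about $\eps^{-1/2}$ iterations suffice on smooth losses. We determine the complexity between these two cases. For Lipschitz losses with $\nu$-H\"older gradients, $0<\nu<1$, it is
\[
\Theta\Big(\eps^{-\frac{4}{(1+\nu)(1+3\nu)}}\Big).
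\]
This is polynomially larger than the $\Theta(\eps^{-2/(1+3\nu)})$ iterations needed to minimize the empirical risk, or to learn from mini-batches. The upper bound is attained by a deterministic accelerated method that does not use the smoothness parameters. The lower bound applies to all randomized methods, in dimension polynomial in $1/\eps$ and the sample size $n$. We also find how much data removes the gap: it persists while $\log\log n$ is below a small multiple of $\eps^{-2/(1+3\nu)}$, and it disappears above a large multiple. For $L$-smooth losses and polynomial sample sizes, the complexity is $\min\{\sqrt{L/\eps},\eps^{-4}\}$ up to logarithmic factors, for every $L\ge\eps$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods are run on the empirical risk, but they are judged by the population risk. Stochastic convex optimization is the standard model in which to compare the two tasks. For convex Lipschitz losses on the unit ball, gradient descent minimizes the empirical risk to accuracy $\eps$ in $\cO(\eps^{-2})$ steps, and stochastic gradient descent (SGD) reaches excess population risk $\eps$ in as many steps~\citep{NY83}. However, a minimizer of the empirical risk can overfit in high dimension~\citep{SSSS10,Feldman16}. Gradient descent avoids this by taking $\cO(\eps^{-4})$ very short steps~\citep{BFGT20}, and it cannot do with fewer~\citep{AKL21}. \citet{ACKL21} proved that $\Omega(\eps^{-4})$ iterations are necessary for \emph{every} method that accesses the data only through a first-order oracle for the empirical risk. These are called \emph{full-batch} methods.

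Smooth losses behave differently. Gradient steps are then non-expansive~\citep{HRS16}. Although Nesterov's method is unstable~\citep{AK21}, a regularized version generalizes after $\widetilde{\cO}(\eps^{-1/2})$ iterations~\citep{AK22}, which is essentially the cost of optimization alone. The usual scale between the two classes is \emph{H\"older smoothness}. A differentiable function $f:\R^d\to\R$ is $(L,\nu)$-H\"older smooth, for $L>0$ and $\nu\in[0,1]$, when
\begin{equation}
\label{eq:holder}
\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}^{\nu}\qquad\text{for all }x\ne y.
\end{equation}
On this scale the complexity of optimization is classical and equals $\Theta((L/\eps)^{2/(1+3\nu)})$~\citep{NY83,Nesterov15,GN15}. To our knowledge, the complexity of full-batch \emph{learning} has been open for every $\nu\in(0,1)$. It was not even known whether learning is harder than optimization for any $\nu>0$.

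\paragraph{Stability and Overfitting.}
Stability arguments extend to H\"older smooth losses because gradient steps remain approximately non-expansive. In this way \citet{LY20} and \citet{WLYZ22} obtained optimal risk bounds for SGD with $\cO(n+n^{(2-\nu)/(1+\nu)})$ steps on $n$ examples. These analyses do not involve acceleration, and they give no lower bounds for general methods.

The known overfitting constructions use non-smoothness in an essential way. They plant a tiny sample-dependent perturbation, and a maximum of linear functions turns it into a gradient of constant size. The construction of \citet{ACKL21} handles all full-batch methods, in dimension exponential in $n$. Those of \citet{SSK25} and \citet{Livni24} have polynomial dimension and are designed for gradient descent. Under~\eqref{eq:holder} with $\nu>0$, a tiny perturbation has only a tiny effect on the gradient, so this mechanism is unavailable.

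\begin{table}[t]
\centering
\caption{\small Full-batch queries needed for excess population risk $\eps$ with $1$-Lipschitz losses on the unit ball and $n\ge144\eps^{-2}$ examples. The last column is the dimension in which the lower bound is proved. Constants may depend on $\nu$.}
\label{tab:results}
\smallskip
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
\textbf{Losses}&\textbf{Sample size}&\textbf{Queries}&\textbf{Dimension}\\
\midrule
Lipschitz&any&$\Theta(\eps^{-4})$ \citep{ACKL21}&exponential in $n$\\
&any&$\Theta(\eps^{-4})$ [Theorems~\ref{thm:upper}, \ref{thm:lower}]&$\mathrm{poly}(n/\eps)$\\
\midrule
$(1,\nu)$-H\"older,&$\log\log n\le c\,\eps^{-\frac{2}{1+3\nu}}$&$\Theta\big(\eps^{-\frac{4}{(1+\nu)(1+3\nu)}}\big)$ [Corollary~\ref{cor:main}]&$\mathrm{poly}(n/\eps)$\\
$0<\nu<1$&$\log\log n\ge C\eps^{-\frac{2}{1+3\nu}}$&$\Theta\big(\eps^{-\frac{2}{1+3\nu}}\big)$ [Corollary~\ref{cor:main}]&$\mathrm{poly}(1/\eps)$\\
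\midrule
$L$-smooth&any&$\widetilde{\cO}(\sqrt{L/\eps})$ \citep{AK22}&\\
&$\mathrm{poly}(1/\eps)$&$\widetilde\Theta(\min\{\sqrt{L/\eps},\eps^{-4}\})$ [Theorems~\ref{thm:upper}, \ref{thm:lower}]&$\mathrm{poly}(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contributions.}
We resolve the question with matching upper and lower bounds.
\begin{enumerate}[label=\textit{(\roman*)},leftmargin=*]
\item We give a universal accelerated method that learns $(1,\nu)$-H\"older smooth losses, $\nu<1$, with $\cO(\eps^{-4/((1+\nu)(1+3\nu))})$ queries and the optimal $\cO(\eps^{-2})$ examples. For $0<\nu<1$, we also show that a doubly exponential sample reduces the cost to that of optimization.
\item We prove that no randomized full-batch method does better until the sample size is doubly exponential. The hard loss contains a cascade of $\cO(\log\log(n/\eps))$ smoothed maxima that amplifies the dependence of the gradient on the sample. The cascade is arranged so that no linear combination of observed gradients can undo the amplification.
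\end{enumerate}
Our theorems hold for general $L$ and give the tight dependence on it; Table~\ref{tab:results} lists the main cases. They also add to what was known at the endpoints. The $\eps^{-4}$ lower bound holds in polynomial dimension, and it holds for smooth losses with $L=\widetilde{\cO}(\eps^{-7})$ when $n=\mathrm{poly}(1/\eps)$.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower} gives the lower bounds and the resulting characterization. Section~\ref{sec:conclusion} discusses what remains open. The appendices contain the proofs.

\section{Problem Setups and Preliminaries}
\label{sec:prelim}

We first describe the learning problem, then the two complexity scales that appear in the results, and finally the smoothing operation used in the lower bounds.

\paragraph{Notations.}
Norms are Euclidean, $\W$ is the closed unit ball of $\R^d$, and $[N]=\{1,\dots,N\}$. For differentiable $f$, let $\D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. Constants $c_\nu,C_\nu$ depend only on $\nu$. From here on, $\cO(\cdot)$ and $\lesssim$ hide absolute constants, and $\Theta_\nu(\cdot)$ hides constants depending on $\nu$.

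\subsection{Full-Batch Learning: Oracle and Complexity}

An instance consists of a loss $f(w;z)$ and a distribution over examples $z$. Given an i.i.d.\ sample $S=(z_1,\dots,z_n)$, the population and empirical risks are
\[
F(w)=\E_z f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).
\]

\begin{assumption}
\label{ass:loss}
For every $z$, the function $f(\cdot;z):\R^d\to\R$ is convex, differentiable, $1$-Lipschitz and $(L,\nu)$-H\"older smooth.
\end{assumption}

Other radii and Lipschitz constants reduce to this case by scaling. An instance that satisfies the assumption with some $(L,\nu)$ also satisfies it with $(2,0)$. By convexity, $\D_f(x,y)\le\ip{\nabla f(x)-\nabla f(y)}{x-y}$. Hence, for $G\in\{F,F_S\}$,
\begin{equation}
\label{eq:bregman}
0\le\D_G(x,y)\le\min\big\{2\norm{x-y},\,L\norm{x-y}^{1+\nu}\big\}.
\end{equation}

\begin{definition}[Full-Batch Method]
A \emph{full-batch method} with $T$ queries adaptively chooses $T$ points of $\W$, possibly at random. At each chosen point $w$ it observes $F_S(w)$ and $\nabla F_S(w)$. It has no other access to the loss or the sample, and it outputs a point $x\in\W$. Its \emph{excess risk} is $\E F(x)-\min_\W F$. We write $\cQ(\eps,n)$ for the least $T$ such that, in every dimension, some full-batch method with $T$ queries has excess risk at most $\eps$ on all instances satisfying Assumption~\ref{ass:loss}.
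\end{definition}

The method may know $n$, $L$, $\nu$ and $\eps$. Its queries need not lie in the span of past gradients, and its computation is unrestricted.

\subsection{Two Scales: Optimization and Generalization}

Throughout, $0<\eps\le\min\{1/2,L\}$. Define
\begin{equation}
\label{eq:scales}
r=\max\Big\{\eps,\Big(\frac{\eps}{L}\Big)^{\frac1{1+\nu}}\Big\},\quad
\Topt=\min\Big\{\Big(\frac L\eps\Big)^{\frac2{1+3\nu}},\frac1{\eps^2}\Big\},\quad
\Tgen=\min\Big\{\Big(\frac{L}{\eps r^{1-\nu}}\Big)^{\frac2{1+3\nu}},\frac1{\eps^2r^2}\Big\}.
\end{equation}
The radius $r\le1$ is the distance at which the upper bound in~\eqref{eq:bregman} becomes of order $\eps$. The quantity $\Topt$ is the complexity of minimizing a single function in the class. Considering the two possible values of $r$ gives
\begin{equation}
\label{eq:three}
\Tgen=\min\Big\{\Big(\frac L\eps\Big)^{\frac{4}{(1+\nu)(1+3\nu)}},\ \Big(\frac{L}{\eps^{2-\nu}}\Big)^{\frac2{1+3\nu}},\ \frac1{\eps^4}\Big\}.
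\end{equation}
Indeed, the first expression for $\Tgen$ in~\eqref{eq:scales} is non-increasing in $r$, and when $r>\eps$ it equals $r^{-4/(1+3\nu)}\le(\eps r)^{-2}$. In particular, $1\le\Topt\le\Tgen\le\Topt^2$.

\subsection{Local Smoothing: Moreau Envelopes}

For a finite family of affine functions $l_i$, which we call \emph{pieces}, and for $\Lambda>0$, let
\[
\Env_\Lambda\{l_i\}(w)=\min_y\Big\{\max_i l_i(y)+\frac\Lambda2\norm{y-w}^2\Big\}.
\]
This is the local smoothing used by \citet{GN15}; Lemma~\ref{lem:env} collects its properties. If all slopes have norm at most $\kappa$, the gradient of the envelope changes by at most $\min\{2\kappa,\Lambda s\}$ over a distance $s$. We call the pair $(\kappa,\Lambda)$ \emph{admissible} if
\begin{equation}
\label{eq:admissible}
\kappa\le\frac14\quad\text{and}\quad\kappa^{1-\nu}\Lambda^\nu\le\frac L6,
\qquad\text{in which case}\qquad
\min\{2\kappa,\Lambda s\}\le\frac L3s^\nu\quad\text{for all }s>0.
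\end{equation}

\section{Upper Bounds with H\"older Smoothness}
\label{sec:upper}

Section~\ref{sec:universal} reaches $\Tgen$ queries at the optimal sample size. Section~\ref{sec:large} reaches $\Topt$ queries when the sample is very large.

\subsection{A Universal Accelerated Full-Batch Method}
\label{sec:universal}

Consider the regularized empirical risk and its minimizer,
\[
\Psi(w)=F_S(w)+\frac\eps2\norm w^2,\qquad\wh=\argmin_{w\in\W}\Psi(w).
\]
The point $\wh$ is stable and therefore generalizes~\citep{BE02,SSSS10}. The issue is how accurately it must be computed. Lipschitz continuity alone asks for distance $\eps$ from $\wh$. The next lemma shows that distance $r$ is enough, even though the population gradient at a constrained optimum may be large. The proof is in Appendix~\ref{app:transfer}.

\begin{lemma}
\label{lem:transfer}
Suppose that Assumption~\ref{ass:loss} holds and $n\ge\eps^{-2}$. If $x=x(S)\in\W$ satisfies $\Psi(x)-\Psi(\wh)\le\eps r^2/2$ for every $S$, then $\E F(x)-\min_\W F\le12\eps$.
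\end{lemma}

It remains to minimize $\Psi$ to this accuracy. The optimal cost of that task is classical~\citep{NN85}, and we give a short self-contained solver. Each query at a point $y$ provides the lower bound
\[
\psi_y(w)=F_S(y)+\ip{\nabla F_S(y)}{w-y}+\frac\eps2\norm w^2\le\Psi(w).
\]
Algorithm~\ref{alg:main} maintains an average $\psi$ of these functions, using the accelerated update of \citet{Tseng08}. As in \citet{Nesterov15}, the analysis treats H\"older smoothness as smoothness with an additive error. The averaging weight $\tau$ is set by a guess-and-check rule that only ever halves it, as in \citet{ZYLZ25}. Their test uses an empirical smoothness constant; here we test the duality gap $\Delta$.

\begin{algorithm}[t]
\caption{Universal Accelerated Full-Batch Learning}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$ and query budget $T$.
\STATE Set $\psi=\psi_0$ (the lower bound at the origin), $x=u=\argmin_\W\psi$, $\Delta=\Psi(x)-\psi(u)$, $\tau=\frac12$
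\WHILE{at least two queries remain}
\STATE Set $y=(1-\tau)x+\tau u$, query $y$, and set $\psi^+=(1-\tau)\psi+\tau\psi_y$\label{line:y}
\STATE Set $u^+=\argmin_\W\psi^+$ and $x^+=(1-\tau)x+\tau u^+$
\STATE Query $x^+$ and set $\Delta^+=\Psi(x^+)-\psi^+(u^+)$\label{line:gap}
\STATE \textbf{if} $\Delta^+\le(1-\tau/2)\Delta$ \textbf{then} $(\psi,u,x,\Delta)\gets(\psi^+,u^+,x^+,\Delta^+)$ \textbf{else} $\tau\gets\tau/2$
\ENDWHILE
\ENSURE $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Suppose that Assumption~\ref{ass:loss} holds and $n\ge\eps^{-2}$. There is an absolute constant $C$ such that Algorithm~\ref{alg:main} has excess risk at most $12\eps$ for every budget
\[
T\ge C\min\Big\{\frac1{1-\nu},\,\log\frac2\eps\Big\}\,\Tgen .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For fixed $\nu<1$ there is no logarithmic factor. The iterates do not depend on $L$ or $\nu$, and each iteration takes $\cO(d)$ operations besides its two queries.

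\subsection{Faster Learning from Doubly Exponential Samples}
\label{sec:large}

When $\nu>0$, there is a second way to generalize: the empirical trajectory can stay close to the trajectory that the same method would follow on $F$. The two start at a distance proportional to $n^{-1/2}$. One step can turn a distance $a$ into a multiple of $a^\nu$, so they stay close for about $\log\log n$ steps. This suffices if the whole optimization fits into that many steps. Appendix~\ref{app:large} proves the following.

\begin{theorem}
\label{thm:large}
Let $0<\nu<1$. There is a constant $C_\nu$ such that, if $n\ge(2L/\eps^2)^{\exp(C_\nu\Topt)}$, then a deterministic full-batch method with at most $C_\nu\Topt$ queries has excess risk at most $3\eps$ under Assumption~\ref{ass:loss}.
\end{theorem}

This sample size may look like an artifact of a crude argument. The next section shows that it is necessary.

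\section{Lower Bounds with H\"older Smoothness}
\label{sec:lower}

Section~\ref{sec:idea} explains the approach and states the lower bound. Section~\ref{sec:construction} gives the hard instance. Section~\ref{sec:tight} combines the upper and lower bounds.

\subsection{Amplifying the Dependence on the Sample}
\label{sec:idea}

We begin informally with the mechanism of \citet{ACKL21}. Suppose that a useful direction $e$ appears only inside gradients $\eps e+\kappa b_i$. Here $b_1,\dots,b_N$ are orthonormal directions that are penalized by fresh examples but not by the sample. Within the span of these gradients, a unit move along $e$ forces a move of at least $\kappa/(\eps\sqrt N)$ along the $b_i$. This is harmful once it exceeds $r$, so we want $\kappa\approx\eps r\sqrt N$.

The difficulty is that the $b_i$ must depend on $S$, while the empirical and population gradients at a fixed point differ by only $\cO(n^{-1/2})$. This difference has to be amplified gradually. Moreover, the amplification must work at \emph{every} point that the learner can query. A single query that reveals $e$ without the $b_i$ would defeat the construction.

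We use $K$ levels. Level $\ell$ contains a smoothed maximum over all candidate samples $A$, and each candidate has $N$ private directions with slope $\kappa_\ell$. A candidate's score increases when the query is displaced along its private directions of level $\ell-1$. The gradients are linked so that the learner cannot make level $\ell$ active without giving the true sample $S$ a lead over the other candidates.

The displacement at level $\ell-1$ provides a lead of order $\kappa_{\ell-1}^2/(\eps N)$. Revealing $N$ directions one at a time under curvature $\Lambda_\ell$ uses up a lead of order $N\kappa_\ell^2/\Lambda_\ell$. Thus we need $\Lambda_\ell\approx\eps N^2(\kappa_\ell/\kappa_{\ell-1})^2$. For $N\approx\Tgen$ and $\kappa_K\approx\eps r\sqrt N$, admissibility then permits
\[
\frac{\kappa_\ell}{\kappa_K}\approx\Big(\frac{\kappa_{\ell-1}}{\kappa_K}\Big)^{\frac{2\nu}{1+\nu}}.
\]
The exponent is below one when $\nu<1$. Hence about $\log\log n$ levels turn an inverse-polynomial perturbation into one of full size. The unit ball has room for about $\Topt$ levels, which explains the threshold in the next theorem.

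\begin{theorem}
\label{thm:lower}
For every $\nu\in[0,1]$ there is $c_\nu>0$ with the following property. Suppose that one of these conditions holds:
\begin{enumerate}[label=\textit{(\roman*)},itemsep=0pt]
\item $\nu=0$ and $T+2\le c_\nu\Tgen$;
\item $0<\nu<1$, $T+2\le c_\nu\Tgen$, and $n\le\exp(\exp(c_\nu\Topt))$;
\item $\nu=1$, $T+2\le c_\nu\min\{\sqrt{L/\eps}/\log(2n/\eps),\,\eps^{-4}\}$, and $n\le\exp(c_\nu\Topt)$.
\end{enumerate}
Then there is a dimension $d\le(2n/\eps)^{\cO(1)}$ in which every randomized full-batch method with $T$ queries has excess risk at least $\eps/10$ on some instance satisfying Assumption~\ref{ass:loss}.
\end{theorem}

\subsection{The Hard Instance}
\label{sec:construction}

\paragraph{Parameters.}
Fix integers $N,K\ge2$. Let $\bar r=600r$, and fix slopes
\[
0<\kappa_0=\kappa_1\le\kappa_2\le\dots\le\kappa_K=\eps\bar r\sqrt N .
\]
Put $\rho_0=\eps$ and $o_0=\eps/4$. For $\ell\in[K]$, put
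\begin{gather*}
m_\ell=\min\{K+1-\ell,\sqrt K\},\qquad
\rho_\ell=\eps m_\ell,\qquad
\gamma_\ell=\frac{\eps}{100m_\ell^2},\qquad
o_\ell=\sum_{k=\ell+1}^K\gamma_k,\\
\theta_\ell=\frac{\kappa_{\ell-1}^2}{10^5\,\eps N^2m_\ell^4},\qquad
\Lambda_\ell=\frac{8\kappa_\ell^2}{\theta_\ell},\qquad
\kappa'_\ell=\kappa_{\ell-1}\frac{\rho_\ell^2}{\rho_{\ell-1}^2}\quad(\ell\ge2).
\end{gather*}
The remaining parameters are
\[
\mu=\frac{\eps}{1000K},\qquad
\eta=\frac{\theta_1}8,\qquad
\beta=\rho_1^2\sum_{k=0}^K\rho_k^{-2},\qquad
\delta=\frac{n\kappa_1}\beta,\qquad
\Gamma=3\max\{\eps\sqrt K,\kappa_K\}.
\]
We call the parameters \emph{feasible} if $\bar r\le1$, $n\kappa_1\le\mu/4$, and the following pairs are admissible:
\begin{equation}
\label{eq:pairs}
(2\sqrt n\,\kappa_1,\Lambda_1),\qquad(2\kappa_\ell,\Lambda_\ell)\ \text{ for }2\le\ell\le K,\qquad(\Gamma,\Gamma^2/\mu).
\end{equation}

\paragraph{Directions.}
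Examples are uniform on $Z=[16n^2]$. The letter $A$ ranges over the $n$-element subsets of $Z$. Choose unit vectors $\xi_A\in\R^{d_1}$ with $|\ip{\xi_A}{\xi_{A'}}|\le\eta$ for $A\ne A'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with positive probability for $d_1=\lceil5\eta^{-2}n\log(16n^2)\rceil$.

The loss is defined on the orthogonal sum $\R^{d_0}$ of three spaces. The first is $\R^{K+1}$, with basis $e_0,\dots,e_K$. The second is $\R^Z$, with basis $(s_z)_{z\in Z}$. The third consists of $KN$ copies of $\R^{d_1}$, indexed by $(\ell,i)\in[K]\times[N]$. Let $b^A_{\ell,i}$ be the vector $\xi_A$ in copy $(\ell,i)$, and set
\[
v_A=\frac1n\sum_{z\in A}s_z,\qquad\bar b^A=\frac1{\sqrt N}\sum_{i=1}^Nb^A_{K,i}.
\]

\paragraph{The Loss.}
With $i,j$ ranging over $[N]$, define $q_0=0$ and
\begin{align*}
q_1&=\Env_{\Lambda_1}\big\{\ip{\kappa_1b^A_{1,i}-\beta\delta v_A}{\cdot}-2\theta_1i\big\}_{A,i},\\
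q_\ell&=\Env_{\Lambda_\ell}\big\{\ip{\kappa_\ell b^A_{\ell,i}-\kappa'_\ell b^A_{\ell-1,j}}{\cdot}-2\theta_\ell(i+j)\big\}_{A,i,j}\qquad(2\le\ell\le K).
\end{align*}
Level $\ell\in\{0,\dots,K\}$ is the function $\varphi_\ell(w)=\rho_\ell\ip{e_\ell}w+o_\ell+q_\ell(w)$. Let $\sigma:\R^{K+1}\to\R$ be the envelope $\Env_{1/\mu}$ of the $K+1$ coordinate functions. The cascade and the penalty are
\[
h(w)=\sigma\big(\varphi_0(w),\dots,\varphi_K(w)\big),\qquad
R(\cdot;z)=\Env_{100\eps/\bar r^2}\Big(\{0\}\cup\Big\{-\frac\eps{\bar r}\ip{\bar b^A}{\cdot}-\frac\eps{50}\Big\}_{A\not\ni z}\Big),
\]
and the loss is
\begin{equation}
\label{eq:loss}
f(w;z)=h(w)+\delta\ip{s_z}w+R(w;z).
\end{equation}
A penalty that is invisible on the sample goes back to \citet{SSSS10} and \citet{Feldman16}. Encoding the sample in the iterate and decoding it with a maximum appears in \citet{SSK25} and \citet{Livni24}. The new component is the cascade $h$.

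\begin{lemma}
\label{lem:regular}
For feasible parameters, the loss~\eqref{eq:loss} satisfies Assumption~\ref{ass:loss}.
\end{lemma}

\paragraph{What the Learner Can Reach.}
Suppose that the examples in $S$ are distinct, and regard $S$ as a set. Abbreviate $b_{\ell,i}=b^S_{\ell,i}$. Define
\begin{gather*}
g_0=\rho_0e_0+\delta v_S,\qquad g_1=\rho_1e_1+\kappa_1b_{1,1}+(1-\beta)\delta v_S,\\
g_\ell=\rho_\ell e_\ell+\kappa_\ell b_{\ell,1}-\kappa'_\ell b_{\ell-1,1}+\delta v_S\qquad(2\le\ell\le K).
\end{gather*}
For $t\in[N]$, let $V_t$ be the span of $g_0,\dots,g_K$ and of all $b_{\ell,i}-b_{\ell,1}$ with $\ell\in[K]$ and $i\le t$. Let
\begin{equation}
\label{eq:tube}
\cC_t=\{w\in\R^{d_0}:\norm w\le1,\ \dist(w,V_t)\le\eta\}.
\end{equation}

\begin{lemma}
\label{lem:chain}
Suppose that the parameters are feasible and the examples in $S$ are distinct. For all $t<N$ and $w\in\cC_t$,
\[
\text{(a)}\quad\nabla F_S(w)\in V_{t+1},\qquad\qquad
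\text{(b)}\quad F(w)-\min_{\norm{w'}\le1}F(w')\ge0.15\,\eps .
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:regular} and~\ref{app:chain}. After a random rotation, part~(a) confines any method to the sets $\cC_t$, and part~(b) shows that it fails. Appendix~\ref{app:lower} carries this out and chooses feasible parameters, which proves Theorem~\ref{thm:lower}.

\subsection{Implication to the Complexity of Full-Batch Learning}
\label{sec:tight}

For $\nu<1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match in all three regimes of~\eqref{eq:three}. We state the case $L=1$ explicitly. Its proof is in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:main}
Let $L=1$ and $0<\nu<1$. There are $c_\nu,C_\nu>0$ such that, for all $\eps\le c_\nu$,
\[
\cQ(\eps,n)=
\begin{cases}
\Theta_\nu\big(\eps^{-\frac4{(1+\nu)(1+3\nu)}}\big)&\text{if }\ 144\eps^{-2}\le n\le\exp\exp\big(c_\nu\eps^{-\frac2{1+3\nu}}\big),\\[1mm]
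\Theta_\nu\big(\eps^{-\frac2{1+3\nu}}\big)&\text{if }\ n\ge\exp\exp\big(C_\nu\eps^{-\frac2{1+3\nu}}\big).
\end{cases}
\]
\end{corollary}

In the first regime, the cost of learning is the cost of optimization raised to the power $2/(1+\nu)$. For example, at $\nu=1/3$ optimization takes $\eps^{-1}$ queries and learning takes $\eps^{-3/2}$.

\begin{remark}
Stochastic accelerated methods reach excess risk $\cO(T^{-(1+3\nu)/2}+n^{-1/2})$ for $L=1$ when the sample is split into $\cO(T)$ disjoint mini-batches~\citep{RJS24,ZYLZ25}. They therefore need only $\cO(\Topt)$ iterations. By Corollary~\ref{cor:main}, using the whole sample in every iteration increases the number of \emph{iterations} polynomially for every $\nu\in(0,1)$, unless the sample is doubly exponential. For $\nu<(\sqrt7-2)/3\approx0.215$, full-batch methods need more iterations even than single-example SGD.
\end{remark}

\begin{remark}
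For $L$-smooth Lipschitz losses, the cost of optimization stops growing at $L\approx\eps^{-3}$, where the subgradient method takes over. For $n=\mathrm{poly}(1/\eps)$, Theorem~\ref{thm:lower}\textit{(iii)} shows that the cost of full-batch learning keeps growing as $\sqrt{L/\eps}$, up to a logarithmic factor, until $L\approx\eps^{-7}$. If the condition on $n$ in \textit{(iii)} fails for such $n$, then $\Tgen\le\Topt^2$ is itself polylogarithmic in $1/\eps$. This gives the last row of Table~\ref{tab:results}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined the number of full-batch queries needed to learn convex Lipschitz losses with H\"older continuous gradients. For every exponent strictly between $0$ and $1$, learning is polynomially harder than optimization, and only a doubly exponential sample closes the gap.

Two quantitative questions remain. Our bounds at $\nu=1$ differ by logarithmic factors, and correspondingly the constants deteriorate as $\nu\to1$. Also, the dimension of our instance is a large polynomial in $n/\eps$, and we do not know whether dimension nearly linear in $n$ suffices.

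\newpage
\appendix

\section{Omitted Details for Section~\ref{sec:upper}}

\subsection{Useful Lemmas for Algorithm~\ref{alg:main}}

For $\Delta>0$, define the non-decreasing function
\[
\bar\tau(\Delta)=\Big(\frac{\eps^{1+\nu}\Delta^{1-\nu}}{16L^2}\Big)^{\frac1{1+3\nu}}.
\]

\begin{lemma}
\label{lem:step}
Consider Lines~\ref{line:y}--\ref{line:gap} of Algorithm~\ref{alg:main}. If $\bar\Delta>0$, $\Delta\le\bar\Delta$ and $0<\tau\le\min\{1/2,\bar\tau(\bar\Delta)\}$, then $\Delta^+\le(1-\tau/2)\bar\Delta$.
\end{lemma}

\begin{proof}
Let $s=\norm{x^+-y}=\tau\norm{u^+-u}$. The function $\psi$ is $\eps$-strongly convex and is minimized over $\W$ at $u$. Also $\psi(u)=\Psi(x)-\Delta\ge\psi_y(x)-\Delta$. Hence
\[
\psi^+(u^+)\ge(1-\tau)\Big(\psi_y(x)-\Delta+\frac\eps2\norm{u^+-u}^2\Big)+\tau\psi_y(u^+)
\ge\psi_y(x^+)-(1-\tau)\Delta+\frac{\eps s^2}{4\tau^2},
\]
where the last step uses convexity of $\psi_y$ and $\tau\le1/2$. By~\eqref{eq:bregman}, $\Psi(x^+)-\psi_y(x^+)=\D_{F_S}(x^+,y)\le Ls^{1+\nu}$. Therefore
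\[
\Delta^+\le(1-\tau)\bar\Delta+Ls^{1+\nu}-\frac{\eps s^2}{4\tau^2}.
\]
A sum of two non-negative numbers is at least any weighted geometric mean of them, so
\[
\frac{\eps s^2}{4\tau^2}+\frac{\tau\bar\Delta}2
\ge\Big(\frac{\eps s^2}{4\tau^2}\Big)^{\frac{1+\nu}2}\Big(\frac{\tau\bar\Delta}2\Big)^{\frac{1-\nu}2}
\ge s^{1+\nu}\Big(\frac{\eps^{1+\nu}\bar\Delta^{1-\nu}}{16\tau^{1+3\nu}}\Big)^{1/2}\ge Ls^{1+\nu}.
\]
The last two displays give the claim.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $\Delta_\star>0$ and let $J\ge1$ be an integer. Suppose that a non-negative sequence starts at a value at most $2^J\Delta_\star$, and that each step from a value $\Delta>\Delta_\star$ multiplies it by at most $1-\frac14\min\{1,\bar\tau(\Delta)\}$. Then the sequence reaches $[0,\Delta_\star]$ within
\[
\cO\Big(J+\frac{\min\{(1-\nu)^{-1},J\}}{\bar\tau(\Delta_\star)}\Big)
\]
steps.
\end{lemma}

\begin{proof}
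The number of steps taken from the interval $(2^k\Delta_\star,2^{k+1}\Delta_\star]$ is $\cO(1+1/\bar\tau(2^k\Delta_\star))$. Moreover, $\bar\tau(2^k\Delta_\star)\ge2^{k(1-\nu)/4}\bar\tau(\Delta_\star)$. Sum over $0\le k<J$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

\begin{proof}
Let $\ws$ minimize $F$ over $\W$. We first recall the stability bound for $\wh$. Replacing one example changes $\Psi$ by a $(2/n)$-Lipschitz function. By $\eps$-strong convexity, this moves $\wh$ by at most $2/(\eps n)$. Exchanging each example with an independent copy then gives $\E[F(\wh)-F_S(\wh)]\le2/(\eps n)$. Since $F_S(\wh)\le F_S(\ws)+\eps/2$ and $n\ge\eps^{-2}$,
\begin{equation}
\label{eq:rerm}
\E F(\wh)-F(\ws)\le\frac\eps2+\frac2{\eps n}\le\frac{5\eps}2.
\end{equation}
Now let $\Phi(w)=\D_F(w,\ws)$, which is non-negative on all of $\R^d$, and write
\[
F(x)-F(\ws)=\ip{\nabla F(\ws)}{x-\ws}+\Phi(x).
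\]

For the linear term, note that $F_S(x)\le\Psi(x)\le\Psi(\ws)+\eps/2\le F_S(\ws)+\eps$. By convexity of $F_S$,
\[
\E\ip{\nabla F(\ws)}{x-\ws}\le\eps+2\,\E\norm{\nabla F(\ws)-\nabla F_S(\ws)}\le\eps+\frac2{\sqrt n}\le3\eps .
\]

For the second term, strong convexity gives $\norm{x-\wh}\le r$. Let $x'=2\wh-x$. By~\eqref{eq:bregman} and the definition of $r$,
\[
\Phi(x)+\Phi(x')-2\Phi(\wh)=\D_F(x,\wh)+\D_F(x',\wh)\le2\min\{2r,Lr^{1+\nu}\}\le4\eps .
\]
Here $\Phi(x')\ge0$, and first-order optimality of $\ws$ gives $\Phi(\wh)\le F(\wh)-F(\ws)$. With~\eqref{eq:rerm} we obtain $\E\Phi(x)\le9\eps$. The two terms add up to at most $12\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Since $\psi\le\Psi$, we always have $\Psi(x)-\Psi(\wh)\le\Delta$, and $\Delta$ never increases. By Lemma~\ref{lem:transfer}, it suffices to count the iterations until $\Delta\le\Delta_\star=\eps r^2/2$.

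Initially $\Delta=\D_{F_S}(x,0)\le\min\{2,L\}$. Since $r\ge\max\{\eps,\eps/L\}$, this is at most $2^J\Delta_\star$ for an integer
\[
J\lesssim\min\{\log(2/\eps),\log(2L/\eps)\}\lesssim\Topt .
\]
By Lemma~\ref{lem:step}, a trial is rejected only if $\tau>\bar\tau(\Delta)$. Because $\Delta$ is non-increasing and $\bar\tau$ is non-decreasing, it follows that $\tau\ge\frac12\min\{1,\bar\tau(\Delta)\}$ as long as $\Delta>\Delta_\star$. Thus Lemma~\ref{lem:count} bounds the number of accepted trials. Each rejection halves $\tau$, so there are $\cO(1+1/\bar\tau(\Delta_\star))$ rejections. Finally,
\[
\frac1{\bar\tau(\Delta_\star)}\le32\Big(\frac L{\eps r^{1-\nu}}\Big)^{\frac2{1+3\nu}}.
\]
The number of iterations is therefore $\cO(\min\{(1-\nu)^{-1},\log(2/\eps)\})$ times the first expression for $\Tgen$ in~\eqref{eq:scales}.

The algorithm does not depend on $(L,\nu)$, so the same argument applies with $(2,0)$ in place of $(L,\nu)$ and the same $\Delta_\star$. This gives $\cO((\eps r)^{-2})$ iterations. Taking the smaller bound proves the theorem.
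\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\label{app:large}

\begin{proof}
We run the updates of Algorithm~\ref{alg:main} with a fixed schedule and accept every step. The schedule is
\[
\bar\Delta_0=L,\qquad\tau_t=\min\{1/2,\bar\tau(\bar\Delta_t)\},\qquad\bar\Delta_{t+1}=(1-\tau_t/2)\bar\Delta_t,
\]
and we stop at the first $T$ with $\bar\Delta_T\le\eps$. If $\Topt=\eps^{-2}$, we compute the schedule with $(2,0)$ in place of $(L,\nu)$. In either case Lemma~\ref{lem:count} gives $T\lesssim\Topt/(1-\nu)$.

Let tildes denote the same run with $F$ in place of $F_S$. This run is deterministic. The proof of Lemma~\ref{lem:step} applies to $F$, so $\widetilde\Delta_t\le\bar\Delta_t$ by induction. Hence $F(\widetilde x_T)\le\min_\W F+3\eps/2$.

Let $G_t$ be the slope of the affine part of $\psi$ after $t$ steps. Then $G_0=\nabla F_S(0)$ and $G_{t+1}=(1-\tau_t)G_t+\tau_t\nabla F_S(y_t)$, and $u_t$ is the projection of $-G_t/\eps$ onto $\W$. Put
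\[
a_t=\frac1\eps\max_{k\le t}\E\norm{G_k-\widetilde G_k},\qquad\zeta=\frac1{\eps\sqrt n}\le1 .
\]
The points $x_t$ and $y_t$ are fixed convex combinations of $u_0,\dots,u_t$. Thus $\E\norm{x_t-\widetilde x_t}$ and $\E\norm{y_t-\widetilde y_t}$ are at most $a_t$. Since $\widetilde y_t$ does not depend on $S$, H\"older smoothness and Jensen's inequality give
\[
\E\norm{\nabla F_S(y_t)-\nabla F(\widetilde y_t)}\le La_t^\nu+n^{-1/2}.
\]
Consequently $a_0\le\zeta$ and $a_{t+1}\le\max\{a_t,(L/\eps)a_t^\nu+\zeta\}$.

Let $B=(2L/\eps)^{1/(1-\nu)}\ge2$, so that $(L/\eps)B^\nu=B/2$. Induction gives $a_t\le B\zeta^{\nu^t}$. Hence $a_T\le\eps$ whenever
\[
\frac12\log n\ge\Big(1+\frac{\nu^{-T}}{1-\nu}\Big)\log\frac{2L}{\eps^2}.
\]
This holds under the hypothesis on $n$ if $C_\nu$ is large enough. As $F$ is $1$-Lipschitz, $\E F(x_T)\le F(\widetilde x_T)+\eps\le\min_\W F+3\eps$.
\end{proof}

\section{Omitted Details for Section~\ref{sec:lower}}

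\subsection{Useful Facts about the Parameters}

We have $m_1=\sqrt K$ and $m_K=1$. For $\ell\ge2$, $m_\ell\le m_{\ell-1}\le2m_\ell$. Also $\sum_{\ell=1}^Km_\ell^{-2}\le\pi^2/6+1\le3$. Therefore
\begin{equation}
\label{eq:facts1}
\sum_{k=0}^K\rho_k^{-2}\le\frac4{\eps^2},\qquad1\le\beta\le4K,\qquad0\le o_\ell\le0.03\eps\ \ (\ell\ge1),\qquad\kappa'_\ell\le\kappa_\ell\ \ (\ell\ge2).
\end{equation}
For feasible parameters, $\kappa_K\le\eps\sqrt N$ and $n\kappa_1\le\mu/4$. Hence
\begin{equation}
\label{eq:facts2}
10\mu=\gamma_1\le\dots\le\gamma_K=\frac\eps{100},\qquad8\eta=\theta_1\le\theta_\ell\le\frac{\gamma_\ell}{1000N},\qquad\delta\le\frac\mu4 .
\end{equation}
For $\ell\ge2$, the pieces of $q_\ell$ have slopes of norm at most $\sqrt2\,\kappa_\ell$. The pieces of $q_1$ have slopes of norm $\kappa_1\sqrt{1+n}\le2\sqrt n\,\kappa_1\le\mu/2$. By Lemma~\ref{lem:env}(a) and $\theta_1\le10^{-5}\kappa_1$,
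\begin{equation}
\label{eq:q1}
|q_1(w)|\le\frac\mu2+2\theta_1+\frac{(1+n)\theta_1}{16}\le\mu\qquad\text{whenever }\norm w\le1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regular}}
\label{app:regular}

\begin{proof}
By Lemma~\ref{lem:env}(b), $\nabla\sigma$ takes values in the probability simplex. So $\sigma$ is convex and non-decreasing in each coordinate, and $h$ is convex and continuously differentiable. With $p(w)=\nabla\sigma(\varphi_0(w),\dots,\varphi_K(w))$, we have
\begin{equation}
\label{eq:gradh}
\nabla h(w)=\sum_{\ell=0}^Kp_\ell(w)\big(\rho_\ell e_\ell+\nabla q_\ell(w)\big).
\end{equation}
Each $\nabla q_\ell(w)$ is orthogonal to all $e_k$, and to $\nabla q_k(w)$ when $|k-\ell|\ge2$. Separating odd and even levels gives, for every $\alpha\in\R^{K+1}$,
\[
\norm[\Big]{\sum_\ell\alpha_\ell\nabla\varphi_\ell(w)}^2\le\sum_\ell\alpha_\ell^2\big(\rho_\ell^2+2\norm{\nabla q_\ell(w)}^2\big)\le\Gamma^2\norm\alpha^2 .
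\]
Thus the map $w\mapsto(\varphi_\ell(w))_\ell$ is $\Gamma$-Lipschitz, and $\norm{\nabla h}\le\Gamma\le1/4$. For $s=\norm{w-w'}>0$, it follows that $\norm{p(w)-p(w')}\le\min\{2,\Gamma s/\mu\}$. By~\eqref{eq:gradh}, \eqref{eq:pairs} and~\eqref{eq:admissible},
\[
\norm{\nabla h(w)-\nabla h(w')}\le\max_\ell\norm{\nabla q_\ell(w)-\nabla q_\ell(w')}+\min\Big\{2\Gamma,\frac{\Gamma^2}\mu s\Big\}\le\frac{2L}3s^\nu .
\]

The pair $(\eps/\bar r,\,100\eps/\bar r^2)$ of the penalty is also admissible, because $\eps/\bar r\le1/600$ and $100\eps/\bar r^{1+\nu}\le L/6$. So $R(\cdot;z)$ is convex, $\frac14$-Lipschitz and $(L/3,\nu)$-H\"older smooth. The remaining term of~\eqref{eq:loss} is linear, with slope $\delta\le1/4$. Adding the three terms proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

\begin{proof}
Fix $t<N$ and $w\in\cC_t$. Let $\wo$ be the orthogonal projection of $w$ onto $V_t$, so $\norm{\wo}\le1$ and $\norm{w-\wo}\le\eta$. Put $y_\ell=\rho_\ell\ip{e_\ell}{\wo}$. Since $\rho_\ell\le\Gamma\le1$, we have $|\rho_\ell\ip{e_\ell}w-y_\ell|\le\eta$.

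\paragraph{Step 1: Linear identities on $V_t$.}
Expand $\wo$ in the spanning vectors of $V_t$. The coefficient of $g_\ell$ is $y_\ell/\rho_\ell^2$, and the differences $b_{\ell,i}-b_{\ell,1}$ contribute nothing to the sum $\sum_i\ip{b_{\ell,i}}{\wo}$. Thus $\ip{b_{\ell,i}}{\wo}=0$ for $i>t$. By the definition of $\kappa'_{\ell+1}$,
\begin{equation}
\label{eq:sums}
\sum_{i\le t}\ip{b_{\ell,i}}{\wo}=\frac{\kappa_\ell}{\rho_\ell^2}(y_\ell-y_{\ell+1})\quad(1\le\ell<K),
\qquad
\sum_{i\le t}\ip{b_{K,i}}{\wo}=\frac{\kappa_K}{\eps^2}\,y_K .
\end{equation}
By the definition of $\beta$, the component of $\wo$ in $\R^Z$ is $-a\,v_S$, where
\begin{equation}
\label{eq:seed}
a=\delta\sum_{k=0}^K\frac{y_1-y_k}{\rho_k^2}.
\end{equation}
For $A\ne S$, near-orthogonality gives $|\ip{b^A_{\ell,i}}{\wo}|\le\eta$ and $|\ip{\bar b^A}{\wo}|\le\eta$.

\paragraph{Step 2: Values of the pieces.}
For $\ell\ge2$, define the \emph{ideal value} of the piece $(A,i,j)$ of $q_\ell$ as
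\[
\mathbf 1\{A=S\}\big(\kappa_\ell\ip{b_{\ell,i}}{\wo}-\kappa'_\ell\ip{b_{\ell-1,j}}{\wo}\big)-2\theta_\ell(i+j).
\]
For any $g$ with $\norm g\le\sqrt2\,\kappa_\ell$, the value of this piece at $w-g/\Lambda_\ell$ differs from its ideal value by at most
\begin{equation}
\label{eq:error}
2\eta+\frac{2\kappa_\ell^2}{\Lambda_\ell}\le\frac{\theta_\ell}2 .
\end{equation}
The piece $(S,t+1,t+1)$ has ideal value at least $-4N\theta_\ell$. So Lemma~\ref{lem:env}(a) gives $q_\ell(w)\ge-5N\theta_\ell$. Together with~\eqref{eq:facts2} and~\eqref{eq:q1}, this yields
\begin{equation}
\label{eq:qlower}
q_\ell(w)\ge-\gamma_\ell/10\qquad\text{for all }\ell\in[K].
\end{equation}
Call level $\ell$ \emph{active} if $p_\ell(w)>0$. By Lemma~\ref{lem:env}(b) applied to $\sigma$, an active level maximizes $\varphi_k(w)-\mu p_k(w)$ over $k$. In particular,
\begin{equation}
\label{eq:active}
\varphi_\ell(w)\ge\varphi_k(w)-\mu\qquad\text{for all }k .
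\end{equation}

\paragraph{Step 3: An active level $\ell\ge2$ selects $S$.}
Let $I=\{(S,i,j):i,j\le t+1\}$, and let $H$ be the largest ideal value in $I$. A piece $(S,i,j)\notin I$ has ideal value at most $H-2\theta_\ell$, as one sees by replacing each index larger than $t+1$ by $t+1$. A piece with $A\ne S$ has ideal value at most $-4\theta_\ell$.

We claim that $H\ge0$. Suppose not. Then all ideal values are negative, so $q_\ell(w)\le\theta_\ell$ by~\eqref{eq:error}. Apply~\eqref{eq:active} with $k=\ell-1$. Using $o_{\ell-1}-o_\ell=\gamma_\ell$, \eqref{eq:qlower} and~\eqref{eq:facts2}, we get
\[
y_{\ell-1}-y_\ell\le-\gamma_\ell+q_\ell(w)-q_{\ell-1}(w)+\mu+2\eta\le-\gamma_\ell/2 .
\]
By~\eqref{eq:sums}, some $j\le t$ satisfies $-\ip{b_{\ell-1,j}}{\wo}\ge\kappa_{\ell-1}\gamma_\ell/(2N\rho_{\ell-1}^2)$. Since $\rho_{\ell-1}\le2\rho_\ell$, the piece $(S,t+1,j)\in I$ has ideal value at least
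\[
\frac{\kappa_{\ell-1}^2\rho_\ell^2\gamma_\ell}{2N\rho_{\ell-1}^4}-4N\theta_\ell
\ge\frac{\kappa_{\ell-1}^2}{3200\,\eps Nm_\ell^4}-4N\theta_\ell
\ge27N\theta_\ell>0 .
\]
This contradiction proves the claim.

Every piece outside $I$ therefore has ideal value at most $H-2\theta_\ell$. By~\eqref{eq:error}, the hypothesis of Lemma~\ref{lem:env}(c) holds, and
\begin{equation}
\label{eq:gradql}
\nabla q_\ell(w)\in\conv\{\kappa_\ell b_{\ell,i}-\kappa'_\ell b_{\ell-1,j}:i,j\le t+1\}.
\end{equation}

\paragraph{Step 4: If level $1$ is active, it selects $S$.}
By~\eqref{eq:active}, \eqref{eq:q1} and~\eqref{eq:qlower}, every $k\in\{0,\dots,K\}$ satisfies
\[
y_1-y_k\ge o_k-o_1+q_k(w)-q_1(w)-\mu-2\eta\ge o_k-0.04\eps .
\]
Substitute this into~\eqref{eq:seed}. Using~\eqref{eq:facts1}, $o_k\ge0$ and $o_0/\rho_0^2=0.25/\eps$, we obtain $a\ge0.09\,\delta/\eps$.

Let $I=\{(S,i):i\le t+1\}$, and let $g$ be a convex combination of the slopes of the pieces in $I$. The component of $g$ in $\R^Z$ is $-\beta\delta v_S$. So the component of $\wo-g/\Lambda_1$ in $\R^Z$ is $-a'v_S$, where
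\[
a'=a-\frac{\beta\delta}{\Lambda_1}\ge\frac{0.08\,\delta}\eps .
\]
Here we used $\beta\le4K$ and $\Lambda_1=8\cdot10^5\eps N^2K^2$. Up to an error of $2\eta+\kappa_1^2/\Lambda_1\le\theta_1/2$, the value of the piece $(A,i)$ at $w-g/\Lambda_1$ equals
\begin{equation}
\label{eq:ideal1}
\mathbf 1\{A=S\}\,\kappa_1\ip{b_{1,i}}{\wo}-2\theta_1i+\beta\delta a'\,\frac{|A\cap S|}{n^2}.
\end{equation}
Compare each piece outside $I$ with $(S,t+1)$. For $A=S$ and $i>t+1$, expression~\eqref{eq:ideal1} is smaller by at least $2\theta_1$. For $A\ne S$, we have $|A\cap S|\le n-1$, so it is smaller by at least
\[
\frac{\beta\delta a'}{n^2}-2N\theta_1\ge\frac{0.08\,\kappa_1^2}{\beta\eps}-2N\theta_1\ge2000N^2K\theta_1-2N\theta_1\ge2\theta_1 .
\]
Hence the maximum at $w-g/\Lambda_1$ is attained in $I$. Lemma~\ref{lem:env}(c) gives
\begin{equation}
\label{eq:gradq1}
\nabla q_1(w)\in\conv\{\kappa_1b_{1,i}-\beta\delta v_S:i\le t+1\}.
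\end{equation}

\paragraph{Step 5: Proof of (a).}
Let $z\in S$. Every $A\not\ni z$ differs from $S$, so each non-zero piece of $R(\cdot;z)$ has value at most $2\eta-\eps/50<0$ at $w$. Lemma~\ref{lem:env}(c), with $I$ consisting of the zero piece, gives $\nabla R(w;z)=0$. By~\eqref{eq:gradh} and $\sum_\ell p_\ell(w)=1$,
\[
\nabla F_S(w)=\sum_{\ell\text{ active}}p_\ell(w)\big(\rho_\ell e_\ell+\nabla q_\ell(w)+\delta v_S\big).
\]
For $\ell=0$ the vector in parentheses is $g_0$. For $\ell\ge1$, by~\eqref{eq:gradql} and~\eqref{eq:gradq1}, it is $g_\ell$ plus a linear combination of differences $b_{k,i}-b_{k,1}$ with $i\le t+1$. Thus $\nabla F_S(w)\in V_{t+1}$.

\paragraph{Step 6: Proof of (b).}
Consider the point
\[
w'=-\sum_{\ell=0}^K\frac{o_\ell+\eps/4}{\rho_\ell}\,e_\ell .
\]
Since $0\le o_\ell\le\eps/4$, \eqref{eq:facts1} gives $\norm{w'}\le1$. We have $q_\ell(w')\le0$, hence $\varphi_\ell(w')\le-\eps/4$ for all $\ell$. The linear term and the penalty vanish at $w'$. So $F(w')\le-\eps/4$.

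We now bound $F(w)$ from below. By Lemma~\ref{lem:env}(a) and~\eqref{eq:qlower},
\[
h(w)\ge\varphi_K(w)-\frac\mu2\ge y_K-\eta-\frac\eps{1000}-\frac\mu2 .
\]
By~\eqref{eq:sums} and $\kappa_K=\eps\bar r\sqrt N$, we have $(\eps/\bar r)\ip{\bar b^S}{\wo}=y_K$. The penalty is always non-negative. For $z\notin S$ it includes the piece $A=S$, so Lemma~\ref{lem:env}(a) gives
\[
R(w;z)\ge R_0:=\max\Big\{0,\,-y_K-\eta-\frac\eps{50}-\frac\eps{200}\Big\}.
\]
A fresh example lies outside $S$ with probability at least $15/16$, and $R_0\le|y_K|\le\eps$. Thus $\E_zR(w;z)\ge R_0-\eps/16$. Adding the three terms of the loss, $y_K$ cancels, and
\[
F(w)\ge-\frac\eps{16}-\frac\eps{40}-\frac\eps{1000}-\frac\mu2-\delta-2\eta\ge-\frac\eps{10}.
\]
Therefore $F(w)-F(w')\ge0.15\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let $N=T+2$. We first derive the risk bound from feasible parameters, and then exhibit such parameters.

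\paragraph{Reduction to feasibility.}
Let $d=\lceil d_0(1+8N/\eta^2)\rceil$. Draw a uniformly random $U\in\R^{d\times d_0}$ with orthonormal columns, independently of $S$, and use the loss $f(U^\top x;z)$ on $\R^d$. It satisfies Assumption~\ref{ass:loss} by Lemma~\ref{lem:regular}. Since $U^\top$ maps $\W$ onto the unit ball of $\R^{d_0}$, the optimal risk does not depend on $U$.

The examples in $S$ are distinct with probability at least $31/32$. Condition on such an $S$. By Lemma~\ref{lem:chain}(a) and Lemma~\ref{lem:rotation}, the output $x$ satisfies $U^\top x\in\cC_{T+1}$ with probability at least $7/8$. In that event its suboptimality is at least $0.15\eps$, by Lemma~\ref{lem:chain}(b). The excess risk averaged over $U$ is therefore at least $\frac{31}{32}\cdot\frac78\cdot0.15\eps\ge\eps/10$. Some fixed $U$ attains this bound.

\paragraph{Conditions common to all cases.}
Let $c\in(0,1)$ be a constant, to be chosen depending only on $\nu$. Suppose that
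\begin{equation}
\label{eq:NK}
N\le c\,\Tgen\qquad\text{and}\qquad2\le K\le c\,\Topt .
\end{equation}
Then $\Topt\ge1/c$, which implies $r\le\sqrt c$. By~\eqref{eq:scales} and $\Topt\le\Tgen$,
\[
\max\{\eps\sqrt K,\ \eps r\sqrt N\}\le\sqrt c,\qquad
\max\Big\{\eps K^{\frac{1+3\nu}2},\ \eps r^{1-\nu}\max\{N,K\}^{\frac{1+3\nu}2}\Big\}\le\sqrt c\,L .
\]
It follows that $\Gamma\lesssim\sqrt c$ and
\[
\Gamma^{1-\nu}\Big(\frac{\Gamma^2}\mu\Big)^\nu\lesssim\eps K^\nu\max\{K,r^2N\}^{\frac{1+\nu}2}\le\sqrt c\,L .
\]
So for small $c$ we have $\bar r\le1$ and $2\kappa_K\le1/4$, and $(\Gamma,\Gamma^2/\mu)$ is admissible. We also record that
\begin{equation}
\label{eq:M}
M:=\kappa_K^{1-\nu}(\eps N^2)^\nu=\eps\bar r^{1-\nu}N^{\frac{1+3\nu}2}\le600\sqrt c\,L .
\end{equation}

Let $X=\log(4000\,n\Topt^2)$. We take $\kappa_{K-j}=\kappa_K\exp(-x_j)$ for $0\le j\le K-1$, where
\[
0=x_0\le x_1\le\dots\le x_{K-1},\qquad X\le x_{K-1}\le2X .
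\]
Both $K$ and $\sqrt N$ are at most $\Topt$. Hence $n\kappa_1\le n\eps\sqrt N\exp(-X)\le\eps/(4000K)=\mu/4$, and in particular $2\sqrt n\,\kappa_1\le1/4$.

It remains to check the second condition of~\eqref{eq:admissible} at each level. Recall that $\Lambda_\ell=8\cdot10^5\eps N^2m_\ell^4(\kappa_\ell/\kappa_{\ell-1})^2$. For $\ell=K-j\ge2$,
\begin{equation}
\label{eq:checkl}
(2\kappa_\ell)^{1-\nu}\Lambda_\ell^\nu\lesssim M\cdot\min\{j+1,\sqrt K\}^{4\nu}\exp\big(2\nu(x_{j+1}-x_j)-(1-\nu)x_j\big).
\end{equation}
For level $1$, using $\sqrt n\le\exp(x_{K-1}/2)$,
\begin{equation}
\label{eq:check1}
(2\sqrt n\,\kappa_1)^{1-\nu}\Lambda_1^\nu\lesssim M\cdot K^{2\nu}\exp\big(-(1-\nu)x_{K-1}/2\big).
\end{equation}
In each case below we choose $K$ and $(x_j)$ so that the left sides are at most $L/6$. We fix $c$ first and then take $c_\nu\le c$ small enough. Each hypothesis of the theorem gives $2\le N\le c_\nu\Tgen\le c_\nu\Topt^2$. So the first condition of~\eqref{eq:NK} holds, and we may assume that $\Topt$ exceeds any given constant depending on $\nu$.

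\paragraph{Case of $\nu=0$.}
Take $K=2$ and $x_1=X$. Then~\eqref{eq:NK} holds. The right sides of~\eqref{eq:checkl} and~\eqref{eq:check1} are at most $M$, so~\eqref{eq:M} gives admissibility for small $c$.

\paragraph{Case of $0<\nu<1$.}
Let $\alpha=(1-\nu)/4$ and $x_j=(1+\alpha)^j-1\ge\alpha j$. Let $K$ be the least integer with $x_{K-1}\ge X$. Then $K\ge2$, $x_{K-1}\le2X$, and
\[
K\le2+\frac{\log(1+X)}{\log(1+\alpha)}.
\]
The hypothesis on $n$ gives $\log(1+X)\le c_\nu\Topt+\cO(\log(2\Topt))$. So $K\le c\,\Topt$ for small $c_\nu$.

Since $x_{j+1}-x_j=\alpha(x_j+1)$, the exponent in~\eqref{eq:checkl} is at most $2\alpha-2\alpha x_j\le1-2\alpha^2j$. The exponent in~\eqref{eq:check1} is at most $-2\alpha^2(K-1)$. Both right sides are therefore at most
\[
M\cdot\sup_{j\ge0}\,(j+1)^4\exp(1-2\alpha^2j).
\]
The supremum is finite and depends only on $\nu$. So~\eqref{eq:M} gives admissibility for small $c$.

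\paragraph{Case of $\nu=1$.}
Take $x_j=j$ and $K=\lceil X\rceil+1$. The hypothesis on $n$ gives $K\le c\,\Topt$ for small $c_\nu$. Since $\Topt\le\eps^{-2}$, we also have $K\lesssim\log(2n/\eps)$. Now $M=\eps N^2$, so the right sides of~\eqref{eq:checkl} and~\eqref{eq:check1} are $\cO(\eps N^2K^2)$. By the hypothesis on $T$ this is $\cO(c_\nu^2L)$, which gives admissibility for small $c_\nu$.

\paragraph{Dimension.}
In all cases $N,K\le\eps^{-4}$ and $\kappa_1\ge\eps^2\exp(-2X)$. Hence $1/\eta\le(2n/\eps)^{\cO(1)}$. The same bound follows for $d_1$, for $d_0=K+1+16n^2+KNd_1$, and for $d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

\begin{proof}
For $L=1$ we have $r=\eps^{1/(1+\nu)}$, $\Topt=\eps^{-2/(1+3\nu)}$ and $\Tgen=\eps^{-4/((1+\nu)(1+3\nu))}$. In the first regime, apply Theorem~\ref{thm:upper} with accuracy $\eps/12$ and Theorem~\ref{thm:lower}\textit{(ii)} with accuracy $20\eps$. In the second regime, apply Theorem~\ref{thm:large} with accuracy $\eps/3$ and Lemma~\ref{lem:opt} with accuracy $20\eps$. The sample size required by Theorem~\ref{thm:large} has the stated form because $\log\log(18/\eps^2)\lesssim\Topt$.
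\end{proof}

\section{Supporting Lemmas}

The three lemmas in this section are standard. We prove them in the forms used above.

\subsection{Lemma for Moreau Envelopes}

\begin{lemma}
\label{lem:env}
Let $l_i$ be finitely many affine functions with slopes $a_i$, where $\norm{a_i}\le\kappa$, and let $q=\Env_\Lambda\{l_i\}$. Then $q$ is convex and continuously differentiable, and the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\max_il_i(w)-\kappa^2/(2\Lambda)\le q(w)\le\max_il_i(w)$.
\item The gradient $\nabla q(w)$ is a convex combination of the slopes of the pieces that are maximal at $w-\nabla q(w)/\Lambda$. Also $\norm{\nabla q(w)-\nabla q(w')}\le\min\{2\kappa,\Lambda\norm{w-w'}\}$.
\item Let $I$ be a non-empty set of indices. Suppose that for every $g\in\conv\{a_i:i\in I\}$, some piece in $I$ is maximal at $w-g/\Lambda$. Then $\nabla q(w)\in\conv\{a_i:i\in I\}$.
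\end{enumerate}
\end{lemma}

\begin{proof}
The Moreau envelope of a convex function is convex and has the $\Lambda$-Lipschitz gradient $\Lambda(w-y)$, where $y$ is the unique minimizer in its definition. This vector is a subgradient of $\max_il_i$ at $y$, which gives~(b). In~(a), the upper bound follows by taking $y=w$, and the lower bound holds because $\max_il_i$ is $\kappa$-Lipschitz.

For~(c), let $y_I$ be the minimizer for the subfamily $I$. By~(b), $y_I=w-g/\Lambda$ for some $g\in\conv\{a_i:i\in I\}$. The maximum over all pieces is everywhere at least the maximum over $I$, and by hypothesis the two agree at $y_I$. So $y_I$ is also the minimizer for the full family, and $\nabla q(w)=g$.
\end{proof}

\subsection{Lemmas for Randomized Methods}

The next lemma is the random rotation argument; see, for example, \citet{WS17}.

\begin{lemma}
\label{lem:rotation}
Let $G:\R^{d_0}\to\R$ be continuously differentiable. Let $V_1\subseteq\dots\subseteq V_N$ be subspaces, let $\eta>0$, and define $\cC_t$ by~\eqref{eq:tube}. Suppose that $\nabla G(w)\in V_{t+1}$ for all $t<N$ and $w\in\cC_t$. Let $d\ge d_0(1+8N/\eta^2)$, and let $U\in\R^{d\times d_0}$ be uniformly random with orthonormal columns. Consider a randomized method that makes $T\le N-2$ value and gradient queries in $\W$ to $x\mapsto G(U^\top x)$, and outputs $x_{T+1}\in\W$. Then $U^\top x_{T+1}\in\cC_{T+1}$ with probability at least $7/8$.
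\end{lemma}

\begin{proof}
Let $\Pi_t$ be the orthogonal projector onto $V_t$. For $t<N$, the set $\cC_t$ is convex and is mapped into itself by $\Pi_{t+1}$. Along the segment from $w\in\cC_t$ to $\Pi_{t+1}w$, the gradient of $G$ is orthogonal to the segment. Hence $G(w)=G(\Pi_{t+1}w)$ on $\cC_t$. Since $\cC_t$ is the closure of its interior, we may differentiate this identity and obtain
\begin{equation}
\label{eq:invariant}
G(w)=G(\Pi_{t+1}w),\qquad\nabla G(w)=\Pi_{t+1}\nabla G(\Pi_{t+1}w)\qquad(w\in\cC_t).
\end{equation}

Fix the internal randomness of the method. Consider an auxiliary run in which the $t$-th query $x_t$ receives the answer
\[
\big(G(w_t),\ U\Pi_{t+1}\nabla G(w_t)\big),\qquad\text{where }w_t=(U\Pi_{t+1})^\top x_t .
\]
In this run, $x_t$ is a function of $U\Pi_t$ for each $t\le T+1$. Given $U\Pi_t$, for each unit vector $b\perp V_t$ the vector $Ub$ is uniform on the unit sphere of $(UV_t)^\perp$. That space has dimension at least $d-d_0$. Summing over an orthonormal basis of $V_t^\perp$ gives
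\[
\E\dist(U^\top x_t,V_t)^2\le\frac{d_0}{d-d_0}\le\frac{\eta^2}{8N}.
\]
By Markov's inequality and a union bound, with probability at least $7/8$ we have $U^\top x_t\in\cC_t$ for all $t\le T+1$. On this event, \eqref{eq:invariant} shows that every auxiliary answer is the true answer. The true run then coincides with the auxiliary run.
\end{proof}

The last lemma is the classical optimization lower bound~\citep{NY83,GN15}.

\begin{lemma}
\label{lem:opt}
There is an absolute constant $c>0$ such that the following holds for every $n$. If $T+2\le c\,\Topt$, then in some dimension $d\le(2/\eps)^{\cO(1)}$, every randomized full-batch method with $T$ queries has excess risk at least $\eps/10$ on some instance satisfying Assumption~\ref{ass:loss}.
\end{lemma}

\begin{proof}
Let $N=T+2$, $\kappa=\eps\sqrt N$, $\theta=\eps/(10N)$, $\eta=\theta/4$ and $\Lambda=4\kappa^2/\theta=40\eps N^2$. The pair $(\kappa,\Lambda)$ is admissible for small $c$. On $\R^N$, take the loss
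\[
G=\Env_\Lambda\{\kappa w_i-2\theta i\}_{i\in[N]},
\]
which does not depend on the example. Let $V_t$ be the span of the first $t$ coordinate vectors.

Fix $t<N$, $w\in\cC_t$ and $\norm g\le\kappa$. For $i>t$, the value of piece $i$ at $w-g/\Lambda$ is within $\theta/2$ of $-2\theta i$. So no piece with $i>t+1$ is maximal there, and $\nabla G(w)\in V_{t+1}$ by Lemma~\ref{lem:env}(c). Piece $t+1$ also gives $G(w)\ge-(2N+1)\theta\ge-0.3\eps$. On the other hand, $G\le-\eps$ at the unit vector $-N^{-1/2}(1,\dots,1)$. Apply Lemma~\ref{lem:rotation} and average over $U$.
\end{proof}

\end{document}
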